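# Sharp Exponential Cost of Noise in Multistart Gradient Descent for High-Dimensional Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact gradients, roughly $1/p$ runs of gradient descent from uniform starting points find every local minimum that attracts a fraction $p$ of the domain within $K$ steps. We determine the worst-case cost of this task when evaluations carry independent noise of fixed variance. Suppose that the domain is convex, the Hessian is bounded and Lipschitz, and a gradient step multiplies distances by a factor between $e^{-b}$ and $e^{a}$. Then the optimal number of noisy function values is
$$p^{-1}\exp\Big((3+o(1))\,\frac{ab}{a+b}\,K\Big),$$
provided that $p\le0.49$ and the dimension is much larger than $K+\log(1/p)$ but subexponential in $K$. A perturbed multistart algorithm attains this cost without assuming that its runs stay in their domains of attraction. No algorithm does better, even on functions with exactly two local minima. We also find the exponents for stochastic gradients and for all Hölder orders of smoothness above two. The rate $ab/(a+b)$ rises to $a$ if the Hessian is only assumed bounded and continuous, or if one must find the minimum belonging to a prescribed starting point.

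## 1 Introduction

We study how many evaluations are needed to identify the local minima of
$$
\operatorname*{minimize}_{x\in\mathcal D}\ f(x):=\mathbb E_\xi[F(x,\xi)], \tag{SO}
$$
where $\mathcal D\subset\mathbb R^d$ is compact and convex, and $f$ is a smooth nonconvex function on $\mathbb R^d$ that can be observed only with noise.

Deterministic multistart rests on a simple guarantee. If a local method reaches a minimum in $K$ steps from a fraction $p$ of the domain, then about $K/p$ steps suffice to find that minimum, whatever the dimension. Jaiswal and Larson [1] brought multistart to (SO) with their algorithm MANSO. Their analysis is asymptotic, and it assumes that stochastic local runs respect their domains of attraction, a condition that they describe as restrictive. This leaves open whether the condition can be dropped, and what the guarantee of multistart costs under noise.

In this paper we answer both questions, with fixed-step gradient descent as the reference method. The task is to evaluate a point near every minimum that exact gradient descent reaches in $K$ steps from a fraction $p$ of $\mathcal D$. We assume Hessian bounds under which one step multiplies distances by a factor in $[e^{-b},e^a]$, and we put
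$$\mu=\frac{ab}{a+b}.$$
We propose perturbed multistart descent (PMD), bound its cost in every dimension, and prove a matching lower bound for all algorithms in high dimension. Suppose that the noise is independent across evaluations, $p\le 0.49$, $\log d=o(K)$, and $K+\log(1/p)=o(d)$. Then the optimal worst-case cost is as follows, up to a factor $e^{o(K)}$.

| Smoothness of $f$ | Noisy values | Noisy gradients |
|---|---|---|
| Bounded continuous Hessian | $e^{4aK}/p$ | $e^{2aK}/p$ |
| Hölder of order $s>2$ | $e^{\frac{2s}{s-1}\mu K}/p$ | $e^{2\mu K}/p$ |
| Lipschitz Hessian ($s=3$) | $e^{3\mu K}/p$ | $e^{2\mu K}/p$ |

The lower bound shows that noise can destroy the basic guarantee of multistart. There are smooth functions on a box with exactly two local minima, each attracting at least 49% of the box, for which $O(d)$ exact gradients find both minima. Yet every algorithm needs $e^{\Omega(d)}$ noisy evaluations to come near the global one (Theorem 2).

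The upper bound shows that keeping runs in their own domains of attraction is more than multistart needs. In high dimension, doing so from every starting point costs the same expression with $a$ in place of $\mu$ and without the factor $1/p$ (Theorem 3). For small steps and symmetric curvature bounds, $\mu\approx a/2$. When $s>2$, PMD then pays roughly the square root of that exponential factor.

The rate $\mu$ has a short explanation. An error made at step $k$ can be pushed forward to the end of the run, where it has grown by $e^{a(K-k)}$. It can also be pulled back to the start, where it has grown by $e^{bk}$. A small displacement of a uniformly sampled start is harmless if it nearly preserves volume. The most damaging step is the one at which the two factors agree, and there both equal $e^{\mu K}$. Controlling the volume requires a modulus of continuity for the Hessian, which accounts for the first row of the table.

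**Related Work.** Multi-Level Single Linkage [2] and its extensions [3, 4] treat exact evaluations and control the number of local runs asymptotically. MANSO [1] is their stochastic counterpart. Safey El Din, Scholten, and Trélat [5] compute all local minima of a Morse function from approximate values, using a global polynomial approximation whose size grows exponentially with $d$. Instance-dependent bounds for noisy global minimization appear in [6, 7, 8]. They are expressed through level sets and do not use domains of attraction.

Finding some approximate stationary point has polynomial cost under noise [9, 10]. Exponential lower bounds for global minimization are classical [11], but they hide the minimum in a small region and hold without noise as well. Du et al. [12] show that perturbations can speed up gradient descent exponentially. Our separation goes in the opposite direction and applies to every algorithm. In learning theory, Abbe et al. [13] show that the precision of gradients determines what gradient methods can learn.

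The closest earlier results concern error growth along a trajectory. Elkabetz and Cohen [14] use the classical Grönwall bound to compare gradient descent with gradient flow from a given start, and they show that exponentially small steps can be necessary. That argument gives the rate $a$. Orvieto and Lucchi [15] allow the starting point to move and obtain shadowing results for strongly convex functions and near hyperbolic saddles. We borrow this idea from shadowing theory, but we assume no hyperbolicity and must control the volume of the moved starting points. Our lower bound uses three standard devices: an extra coordinate that serves as time, a hidden direction in high dimension [11], and the change-of-measure argument for bandits [16]. To our knowledge, the rate $\mu$, its optimality among all algorithms, and the jump at $s=2$ are new.

Sections 2 and 3 give the definitions and assumptions, and Section 4 states PMD. Section 5 proves the upper and lower bounds. Section 6 discusses limitations. The lemmas are proved in Appendix A.

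## 2 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norms, $\mathcal B(x;r)$ for a closed ball, and $\operatorname{vol}$ for Lebesgue measure. Exact gradient descent iterates the map
$$\Phi(x)=x-\nabla f(x).$$
Any other fixed step size is covered by multiplying $f$ by that step size. A tolerance $\omega>0$ is fixed throughout.

**Definition 1** ($K$-step domain of attraction). For a local minimum $x^*\in\mathcal D$ of $f$ and an integer $K\ge1$, let
$$
\mathcal L_K(x^*)=\{x\in\mathcal D:\ \Phi^k(x)\to x^*\text{ and }\|\Phi^k(x)-x^*\|\le\omega/2\text{ for all }k\ge K\}.
$$
For $p\in(0,1]$, let $X^*_{K,p}$ be the set of local minima with $\operatorname{vol}\mathcal L_K(x^*)\ge p\operatorname{vol}\mathcal D$.

These domains do not depend on the noise. They are disjoint, so $|X^*_{K,p}|\le1/p$.

**Definition 2** (Identifying a minimum). An algorithm identifies $x^*$ if it evaluates a point within distance $\omega$ of $x^*$.

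This is the kind of test used in the experiments of [1, 4]. Algorithms may be randomized and adaptive. They may know $\mathcal D$, $K$, $p$, $\omega$, and all constants in the assumptions below.

## 3 Assumptions

The first assumption concerns the problem. It involves constants $\ell>0$, $L\in(0,1)$, $M>0$, and a real smoothness order $s\ge2$. Put $\bar s=\lceil s\rceil-1$.

**Assumption 1.**

1. $\mathcal D$ is compact and convex and contains $\mathcal B(0;1)$.
2. $f\in C^2(\mathbb R^d)$ and $-\ell I\preceq\nabla^2f\preceq LI$.
3. If $s>2$, then $f\in C^{\bar s}$, $\|D^jf\|\le M$ for $3\le j\le\bar s$, and
$$\|D^{\bar s}f(x)-D^{\bar s}f(y)\|\le M\|x-y\|^{s-\bar s}.$$

The condition $L<1$ says that the step size is below the reciprocal of the upper curvature bound. For $s>2$, the Hessian is Hölder continuous with constant $M$ and exponent $\alpha=\min\{1,s-2\}$.

The second assumption concerns the observations.

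**Assumption 2.** Any point of $\mathbb R^d$ may be evaluated, and each evaluation uses fresh independent noise. In the *value model*, an evaluation at $x$ returns a number with mean $f(x)$ and variance at most $\sigma^2$. In the *gradient model*, it also returns a vector with mean $\nabla f(x)$ and variance at most $\sigma^2$ in each coordinate.

We make no assumption about a local stochastic method. Define
$$
a=\log(1+\ell),\qquad b=-\log(1-L),\qquad \mu=\frac{ab}{a+b},
$$
$$
\bar\mu=\begin{cases}\mu,&s>2,\\ a,&s=2,\end{cases}
\qquad
q=\begin{cases}2s/(s-1)&\text{in the value model},\\ 2&\text{in the gradient model}.\end{cases}
$$

The letter $C$ denotes positive constants that may change between occurrences. They depend only on $\ell,L,s,M,\omega$, and on the integer $\nu$ introduced in Section 5.2. The same convention applies to $O(\cdot)$.

## 4 Statement of the Algorithm

Set
$$
\eta=\min\Big\{\frac\omega2,\ \frac1d,\ (dKMe^b)^{-1/\alpha}\Big\},\qquad
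\epsilon=\frac{\eta\,e^{-\bar\mu K}}{dK^2},\qquad \rho=dK\epsilon, \tag{1}
$$
omitting the third entry of the minimum when $s=2$.

**Algorithm 1 (PMD).** Input: $K$, $p$, and a failure probability $\delta\in(0,1/2]$. Perform $\lceil41p^{-1}\log(1/(p\delta))\rceil$ independent runs, each as follows.

1. Sample $X_0$ uniformly from $(1+1/d)\mathcal D$.
2. For $k=0,\dots,K-1$:
   - Compute an estimate $G_k$ that is within $\epsilon$ of $\nabla f(X_k)$ with probability at least $1-1/(2K)$, as in Lemma 1.
   - Sample $Z_k$ uniformly from $\mathcal B(0;\rho+\epsilon)$.
   - Set $X_{k+1}=X_k-G_k+Z_k$.
3. Evaluate $X_K$ and add it to the output list.

The perturbation $Z_k$ is chosen larger than the estimation error, so that it masks any dependence of that error on the current point. For $s>2$, the accuracy $\epsilon$ is in general too coarse for $X_K$ to be near $\Phi^K(X_0)$. The output list may contain duplicates and points far from all minima.

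## 5 Complexity Analysis

### 5.1 Upper bound

We begin with the standard cost of estimating a gradient.

**Lemma 1.** *Under Assumptions 1 and 2, for any $x$ and $\epsilon\in(0,1]$, at most $Cd(1+d^2K\sigma^2\epsilon^{-q})$ evaluations give a vector $G$ with $P(\|G-\nabla f(x)\|>\epsilon)\le1/(2K)$.*

The next lemma is the main step. Perturbations may change which starting points lead to a minimum, but they cannot greatly reduce the volume of those points.

**Lemma 2.** *Suppose that Assumption 1 holds, and use the parameters (1). Fix $z_0,\dots,z_{K-1}\in\mathcal B(0;\rho)$, and define $\Psi_0(x)=x$ and $\Psi_{k+1}(x)=\Phi(\Psi_k(x))+z_k$. For each Borel set $E\subset\mathcal D$ there is a Borel set $E'\subset(1+1/d)\mathcal D$ such that $\operatorname{vol}E'\ge e^{-1}\operatorname{vol}E$ and every point of $\Psi_K(E')$ is within $\eta$ of a point of $\Phi^K(E)$.*

**Theorem 1.** *Under Assumptions 1 and 2, PMD identifies every member of $X^*_{K,p}$ with probability at least $1-\delta$. It uses at most*
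$$
C(dK)^C\,\big(1+\sigma^2e^{q\bar\mu K}\big)\,\frac1p\log\frac1{p\delta}
$$
*evaluations.*

*Proof.* Let $Q(x,\cdot)$ be the uniform distribution on $\mathcal B(\Phi(x);\rho)$. Suppose that $X_k=x$ and $\|G_k-\nabla f(x)\|\le\epsilon$. Then $X_{k+1}$ is uniform on a ball of radius $\rho+\epsilon$ containing $\mathcal B(\Phi(x);\rho)$. Hence the transition kernel of a run is at least
$$
\Big(1-\frac1{2K}\Big)\Big(1+\frac1{dK}\Big)^{-d}Q(x,\cdot).
$$
After $K$ steps, the law of $X_K$ is therefore at least $1/(2e)$ times the law of $\Psi_K(X_0)$, where the $z_k$ are uniform on $\mathcal B(0;\rho)$ and independent of each other and of $X_0$.

Fix $x^*\in X^*_{K,p}$, condition on the $z_k$, and apply Lemma 2 with $E=\mathcal L_K(x^*)$. The enlarged domain has volume at most $e\operatorname{vol}\mathcal D$, so $X_0\in E'$ with probability at least $p/e^2$. In that case $\|\Psi_K(X_0)-x^*\|\le\eta+\omega/2\le\omega$.

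Each run thus identifies $x^*$ with probability at least $p/(2e^3)\ge p/41$. All runs miss $x^*$ with probability at most $p\delta$, and there are at most $1/p$ minima to consider. The evaluation count follows from Lemma 1 and (1). ∎

### 5.2 A family of hard functions

We now build functions on which gradient descent first compresses its starting points into an exponentially thin set. It then receives an exponentially small push in a hidden direction, and amplifies this push until it points to the global minimum. With noisy evaluations, an algorithm must either detect the push or guess the direction.

In this subsection $d$ is sufficiently large and $\omega\le1$. The amplification takes place in $\nu$ stages. If $s>2$, we take $\nu=1$. If $s=2$, then $\nu$ may be any fixed positive integer. All stages are compressed at the same time, which leads to the rate
$$
\mu_\nu=\Big(\frac1a+\frac1{\nu b}\Big)^{-1}.
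$$
Thus $\mu_1=\mu$, and $\mu_\nu\to a$ as $\nu\to\infty$. On a first reading one may take $\nu=1$, in which case the periodic functions below are not used.

**Coordinates.** Put
$$
m=\Big\lfloor\frac d{2\nu}\Big\rfloor,\qquad \gamma=1-\frac1d,\qquad \lambda=\tfrac12\min\{\ell,L\},\qquad r_0=2+\frac{2\ell}\lambda\ge6 .
$$
Write $x=(t,y,z)$, with a *clock* $t\in\mathbb R$, a vector $y=(y_0,\dots,y_m)$, and $z\in\mathbb R^{d-m-2}$. The first $\tau$ coordinates of $z$ are *selectors*, where $1\le\tau\le d/4$. Another $m(\nu-1)$ coordinates of $z$ are named $u_{ij}$, for $1\le i\le m$ and $1\le j<\nu$. We also write $u_{i\nu}=y_i$.

The hidden parameters are $\theta\in\{\pm1\}^m$ and $w\in\{\pm1\}^\tau$ with $w_1=1$. Let $\hat\theta=(0,\theta)/\sqrt m$, and let $e_0$ be the unit vector along $y_0$.

**Functions of one variable.** Fix the following smooth functions:

- a nondecreasing $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$;
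- a cutoff $\zeta$ with values in $[0,1]$ that is $1$ on $[-1,1]$ and $0$ outside $(-2,2)$, together with $\psi(r)=r\zeta(r)$;
- an odd $1$-periodic $S$ with $|S|\le1$ and $S=1$ on $[1/8,1/4]$;
- $\varphi(r)=\exp(-1/(r-1/2))$ for $r>1/2$, and $\varphi(r)=0$ otherwise.

To *round* a function means to convolve it with a fixed smooth even probability density supported within $\lambda/(4(\ell+L))$ of $0$. Let $A,P,g,\pi_0,\pi_1$ be the even functions that vanish at $0$ and whose derivatives are obtained by rounding the following odd functions:
$$
\begin{array}{lll}
A':&\max\{\lambda r,\min\{Lr,2L\}\}&(r\ge0),\\
P':&\min\{\lambda r,L(r-5)_+\}&(r\ge0),\\
g':&\min\{\lambda r,\max\{-\ell r,\ \lambda(r-r_0),\ 3\lambda+L(r-r_0-3)\}\}&(r\ge0),\\
\pi_0':&\min\{Lr,\ell(\tfrac12-r)\}&(0\le r\le\tfrac12,\text{ period }1),\\
\pi_1':&-\min\{\ell r,L(\tfrac14-r)\}&(0\le r\le\tfrac14,\text{ period }\tfrac12).
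\end{array}
$$
All five second derivatives lie in $[-\ell,L]$. Each of $A',P',g'$ equals $\lambda r$ for large $r$. On $[0,1]$ we have $A'(r)=Lr$ and $g'(r)=-\ell r$. The function $P$ vanishes on $[-4,4]$.

**The final potential.** Gradient descent will finish on
$$
W(y)=g(\|y\|)+\kappa\,\zeta(\|y\|-r_0)\Big[\kappa_1\frac{y_0}{\|y\|}-\varphi\Big(\frac{\langle y,\hat\theta\rangle}{\|y\|}\Big)\Big].
$$

**Lemma 3.** *There are $\kappa,\kappa_1>0$, depending only on $\ell$ and $L$, with the following properties.*

1. *$-\ell I\preceq\nabla^2W\preceq LI$. The derivatives of $W$ of each order at least two are bounded independently of $m$ and $\theta$.*
2. *$W$ has at most five stationary points, all in $\mathcal B(0;r_0)$. Exactly two are local minima, and both are nondegenerate. They are $y^-=-r_0e_0$ and the global minimum $y^+$, which satisfies $\|y^+-r_0\hat\theta\|\le1/2$.*
3. *Let $0<\beta\le1/2$ and $\|y-\beta\hat\theta\|\le\beta/d$. Gradient descent on $\gamma W$ from $y$ converges to $y^+$, and stays within $\omega/4$ of it after $\log(1/\beta)/\log(1+\gamma\ell)+C$ steps. The same holds with $-e_0,y^-$ in place of $\hat\theta,y^+$.*

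**The pushes.** Given $B\ge d^{4s}$, define
$$
\epsilon_j=B^{j-\nu}\quad(0\le j\le\nu),\qquad h_0=d^{-4},\qquad h_j=\epsilon_{j-1}^{1/(s-1)}\quad(1\le j\le\nu).
$$
Let $\Lambda_j=\epsilon_j\mathbb Z$ for $j<\nu$, let $\Lambda_\nu=\{0\}$, and put $\psi_j(u)=\sum_{l\in\Lambda_j}\psi((u-l)/h_j)$. The terms of this sum have disjoint supports. Define
$$
\begin{aligned}
J_0&=d^{-2}h_0^s\,\chi(-d^2z_1)\,\psi(y_0/h_0),\\
J_1&=-d^{-2}h_1^s\Big(\prod_{i=1}^\tau\chi(d^2w_iz_i)\Big)\sum_{i=1}^m\theta_i\,\psi_1(u_{i1}),\\
J_j&=-d^{-2}h_j^s\sum_{i=1}^mS(u_{i,j-1}/\epsilon_{j-1})\,\psi_j(u_{ij})\qquad(2\le j\le\nu).
\end{aligned}
$$
The term $J_1$ writes $\theta$ into the first stage when the selectors have signs $w$. For $j\ge2$, the term $J_j$ copies it to stage $j$. The term $J_0$ sends starts with $z_1<0$ toward the other minimum.

**The objective.** Given integers $1\le k_1<\dots<k_\nu$ with $T:=k_\nu+1\le d$, define for $0\le k<T$
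$$
U_k=\gamma\Big[A(\|y\|)+\sum_iP(z_i)+V_k(z)\Big]+\sum_{j=1}^\nu\mathbf 1_{\{k=k_j\}}J_j+\mathbf 1_{\{k=k_\nu\}}J_0,
$$
$$
V_k(z)=\sum_{j<\nu}\sum_{i=1}^m\epsilon_j^2\,\zeta(u_{ij}/2)\,\pi_{\mathbf 1\{k>k_j\}}(u_{ij}/\epsilon_j).
$$
Let $U_T=\gamma[W(y)+\lambda\|z\|^2/2]$.

The clock makes gradient descent use these potentials in order. Put $\Delta=d^2$ and $v=d^3$. Let $c(0)=0$, and let $c'$ be the rounding of
$$-v+\lambda\min\{t,0\}+\lambda(t-(T+1)v)_+ .$$
The only zero of $c'$ is $t^*=(T+1)v+v/\lambda$. Finally, set
$$
f(t,y,z)=c(t)+U_0+\sum_{k=1}^T\chi\Big(\frac{t-kv}\Delta\Big)(U_k-U_{k-1}), \tag{2}
$$
$$
\mathcal D=[-d^5,t^*+1]\times[-r_0-1,r_0+1]^{m+1}\times[-1,1]^{d-m-2}.
$$

The next lemma shows that $f$ is admissible and describes where it depends on the hidden parameters. Let
$$
\mathcal C_\theta=\{x:\langle y,\hat\theta\rangle>\|y\|/2\},\qquad
\mathcal O_w=\{x:w_iz_i>0\text{ for all }i\le\tau\}.
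$$
Let $\tilde f$ be (2) with the $\varphi$ term deleted from $W$. Let $f^\circ$ be $\tilde f$ with $J_1$ deleted as well. Then $f^\circ$ depends on neither $\theta$ nor $w$.

**Lemma 4.** *There is $M_0$, depending only on $\ell,L,s$, such that the following hold.*

1. *The function $f$ is $C^\infty$ and satisfies Assumption 1 with $M=M_0$. It has at most five stationary points, all interior to $\mathcal D$. Its only local minima are $x^\pm=(t^*,y^\pm,0)$. Both are nondegenerate, and $x^+$ is global.*
2. *The difference $f-\tilde f$ and its gradient vanish outside $\mathcal C_\theta$. The difference $\tilde f-f^\circ$ and its gradient vanish outside $\mathcal O_w$, and*
$$|\tilde f-f^\circ|\le\tfrac12\epsilon_0^{s/(s-1)},\qquad\|\nabla(\tilde f-f^\circ)\|\le\tfrac12\epsilon_0 .$$

It remains to choose the schedule so that $\epsilon_0$ is as small as $K$ steps allow.

**Lemma 5.** *Let $C\log d\le K\le d$. The parameters $B,k_1,\dots,k_\nu$ can be chosen, independently of $\theta$ and $w$, in each of the following two ways.*

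1. *$\epsilon_0\le d^Ce^{-\mu_\nu K}$, and*
$$\operatorname{vol}\mathcal L_K(x^+)\ge0.98\cdot2^{-\tau}\operatorname{vol}\mathcal D,\qquad\operatorname{vol}\mathcal L_K(x^-)\ge0.49\operatorname{vol}\mathcal D.$$
2. *When $\nu=\tau=1$: $\epsilon_0\le d^Ce^{-aK}$, and the point $t=\Delta$, $y=0$, $z=(1,0,\dots,0)$ belongs to $\mathcal L_K(x^+)$.*

### 5.3 Lower bounds and the exact exponents

In the lower bounds, the noise is additive and Gaussian. It has variance $\sigma^2>0$ and is independent in each returned coordinate.

**Theorem 2.** *Let $\nu=1$ if $s>2$, and let $\nu$ be any fixed positive integer if $s=2$. There is $C$ such that the following holds whenever*
$$d\ge2,\qquad C\log d\le K\le d,\qquad 2^{-d/4}\le p\le0.49 .$$
*There are a box $\mathcal D$ with sides at most $Cd^5$ and a finite family of $C^\infty$ functions satisfying Assumption 1. Each function has exactly two local minima, both nondegenerate and both in $X^*_{K,p}$. If an algorithm uses at most $N$ evaluations and identifies the global minimum of each function with probability at least $1/2$, then*
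$$
N\ge\min\Big\{d^{-C}\,\frac{\sigma^2e^{q\mu_\nu K}}p,\ e^{d/C}\Big\}.
$$

*Proof.* We first normalize the constants. For $R\ge1$, replace $f$ by $R^2f(\cdot/R)$ and $\mathcal D$ by $R\mathcal D$. This preserves the Hessian bounds and dilates all trajectories by $R$. When $s>2$, it multiplies $M$ by at most $R^{-\alpha}$. Tolerance $\omega$ and noise $\sigma$ in the new problem correspond to tolerance $\omega/R$ and noise at least $\sigma/R^2$ in the old one. Taking $R$ to be a large constant, we may assume that $M\ge M_0$ and $\omega\le1$.

Let $\tau$ be the largest integer with $0.98\cdot2^{-\tau}\ge p$. Then $1\le\tau\le d/4$, and there are $2^{\tau-1}\ge1/(5p)$ choices of $w$. Take the family (2) with the parameters of Lemma 5(1). Lemmas 4 and 5 give all its stated properties.

Let $E_\theta$ be the event that the algorithm evaluates a point of $\mathcal C_\theta$. A point within $\omega$ of $x^+$ has $\|y-r_0\hat\theta\|\le3/2$, so it lies in $\mathcal C_\theta$ because $r_0\ge6$. Thus $P_f(E_\theta)\ge1/2$. Runs on $f$ and $\tilde f$ with the same randomness agree until a point of $\mathcal C_\theta$ has been selected. Hence
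$$P_{\tilde f}(E_\theta)=P_f(E_\theta)\ge1/2 .$$

Let $N_w$ count the evaluations in $\mathcal O_w$. By Lemma 4(2), the mean responses under $\tilde f$ and $f^\circ$ agree outside $\mathcal O_w$. Inside it they differ in norm by at most $\epsilon_0^{q/2}$. The chain rule for relative entropy gives
$$
\mathrm{KL}(P_{f^\circ}\,\|\,P_{\tilde f})\le\frac{\epsilon_0^q}{2\sigma^2}\,\mathbb E_{f^\circ}N_w .
$$
Pinsker's inequality then yields
$$
\frac12\le P_{f^\circ}(E_\theta)+\Big(\frac{\epsilon_0^q\,\mathbb E_{f^\circ}N_w}{4\sigma^2}\Big)^{1/2}.
$$

We average this inequality over uniform $\theta$ and $w$, on which a run on $f^\circ$ does not depend. By Hoeffding's inequality, a fixed point lies in $\mathcal C_\theta$ with probability at most $e^{-m/8}$. The sets $\mathcal O_w$ are disjoint, so $\sum_wN_w\le N$. Jensen's inequality gives
$$
\frac12\le Ne^{-m/8}+\Big(\frac{N\epsilon_0^q}{4\sigma^2\,2^{\tau-1}}\Big)^{1/2}. \tag{3}
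$$
One of the two terms is at least $1/4$. Therefore $N\ge e^{m/8}/4$ or $N\ge\sigma^2/(20p\epsilon_0^q)$. The bound on $\epsilon_0$ in Lemma 5(1) completes the proof. ∎

Taking $K=d$ and $p=0.49$ gives the separation described in the introduction. It persists even when $\sigma=e^{-c_0d}$ for a sufficiently small constant $c_0>0$.

Let $N^*(d,K,p)$ be the smallest budget with which an algorithm can identify all of $X^*_{K,p}$ with probability at least $1/2$, on every problem satisfying Assumptions 1 and 2.

**Corollary 1.** *Fix $\ell,L,s,M,\omega$, and $\sigma>0$. Let $K\to\infty$ with $p\le0.49$, $\log d=o(K)$, and $K+\log(1/p)=o(d)$. Then*
$$
N^*(d,K,p)=\frac1p\exp\big((q\bar\mu+o(1))K\big).
$$
*For $s>2$, the ratio of $N^*$ to $e^{q\mu K}/p$ eventually lies between $d^{-C}$ and $d^C$.*

*Proof.* Eventually $K\le d$, $\log(1/p)\le d$, the hypotheses of Theorem 2 hold, and the minimum in that theorem is its first term. For $s>2$, Theorems 1 and 2 give both claims. For $s=2$, they give
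$$q\mu_\nu\le\liminf\frac{\log(pN^*)}K\le\limsup\frac{\log(pN^*)}K\le qa$$
for every $\nu$. Let $\nu\to\infty$. ∎

Our last result gives the cost of a local method that must reach the minimum belonging to its own starting point.

**Theorem 3.** *Under Assumptions 1 and 2, suppose that an algorithm is given a point $x_0\in\mathcal L_K(x^*)$ and must identify $x^*$ with probability at least $1/2$. Then $C(dK)^C(1+\sigma^2e^{qaK})$ evaluations suffice. If $d\ge2$ and $C\log d\le K\le d$, then $\min\{d^{-C}\sigma^2e^{qaK},e^{d/C}\}$ evaluations are necessary in the worst case.*

*Proof.* For the upper bound, run $K$ steps from $x_0$ using Lemma 1 with $\epsilon=\min\{1,\omega/2\}e^{-aK}/K$. With probability at least $1/2$, all the estimates are accurate. Since $\Phi$ is $e^a$-Lipschitz, the last iterate is then within $K\epsilon e^{aK}\le\omega/2$ of $\Phi^K(x_0)$.

For the lower bound, repeat the proof of Theorem 2 with the parameters of Lemma 5(2). The given point does not depend on $\theta$, so (3) holds with $\tau=1$ and $\epsilon_0\le d^Ce^{-aK}$. ∎

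## 6 Conclusion

We have determined, in high dimension, the exponential cost of reproducing the guarantee of multistart gradient descent from noisy evaluations. Large domains of attraction do not make a stochastic problem easy. On the other hand, when the Hessian is Hölder continuous, it is exponentially cheaper to preserve the volumes of these domains than to make every run respect them.

The results have several limits. The lower bounds are worst-case statements about specially constructed functions. The reference method is gradient descent with a fixed step, and evaluations outside $\mathcal D$ are allowed. Independence of the noise excludes common random numbers. PMD also gives no guarantee for minima outside $X^*_{K,p}$. It would be useful to find the corresponding exponents for trust-region methods, and to identify natural classes of objectives on which the cost of noise is polynomial.

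## Appendix A. Proofs

### Proof of Lemma 1

In the gradient model, the average of $n$ responses has mean squared error at most $d\sigma^2/n$. Markov's inequality shows that $n=1+\lceil2Kd\sigma^2\epsilon^{-2}\rceil$ suffices.

In the value model, choose weights $c_0,\dots,c_{\bar s}$ such that $\sum_lc_lQ(l)=Q'(0)$ for every polynomial $Q$ of degree at most $\bar s$. Let $\hat f_n$ be the average of $n$ evaluations, and set
$$G_i=h^{-1}\sum_{l=0}^{\bar s}c_l\,\hat f_n(x+lhe_i).$$
Taylor's theorem bounds the norm of the bias by $C\sqrt d\,h^{s-1}$. Choose $h$ so that this bound equals $\epsilon/2$. Then
$$
\mathbb E\|G-\mathbb EG\|^2\le\frac{Cd\sigma^2}{nh^2}\le\frac{Cd^2\sigma^2}n\,\epsilon^{-2/(s-1)} .
$$
Since $q=2+2/(s-1)$, Markov's inequality shows that $n=1+\lceil Cd^2K\sigma^2\epsilon^{-q}\rceil$ suffices. The estimator uses $(\bar s+1)dn$ evaluations. ∎

### Proof of Lemma 2

The symmetric matrix $D\Phi$ has eigenvalues in $[e^{-b},e^a]$, so $\Phi$ is the gradient of a strongly convex function. It is therefore a $C^1$ diffeomorphism of $\mathbb R^d$. It is $e^a$-Lipschitz, and its inverse is $e^b$-Lipschitz. Note also that $K\rho e^{\bar\mu K}=\eta$.

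If $s=2$, take $E'=E$. Then $\|\Psi_K(x)-\Phi^K(x)\|\le K\rho e^{aK}=\eta$.

If $s>2$, let $j=\lfloor aK/(a+b)\rfloor$, so that $bj\le\mu K$ and $a(K-j-1)\le\mu K$. Define
$$\Theta=\Psi_j^{-1}\circ\Phi^j,\qquad E'=\Theta(E).$$
For $x\in E$, put $x_k=\Phi^k(x)$, $\tilde x_k=\Psi_k(\Theta(x))$, and $r_k=\|x_k-\tilde x_k\|$. Then
$$
r_j=0,\qquad r_k\le e^b(r_{k+1}+\rho),\qquad r_{k+1}\le e^ar_k+\rho .
$$
Iterating backward from $j$ gives $r_k\le K\rho e^{bj}\le\eta$ for $k\le j$. Iterating forward gives $r_K\le K\rho e^{a(K-j-1)}\le\eta$, which is the claim about $\Psi_K(E')$. Since $r_0\le1/d$, convexity gives
$$E'\subset\mathcal D+\mathcal B(0;1/d)\subset(1+1/d)\mathcal D .$$

For the volume, the chain rule gives
$$
\det D\Theta(x)=\prod_{k<j}\frac{\det D\Phi(x_k)}{\det D\Phi(\tilde x_k)} .
$$
Corresponding eigenvalues of $D\Phi(x_k)$ and $D\Phi(\tilde x_k)$ differ by at most $M\eta^\alpha$, and all are at least $e^{-b}$. Hence $|\log\det D\Theta(x)|\le Kde^bM\eta^\alpha\le1$. The change-of-variables formula yields $\operatorname{vol}E'\ge e^{-1}\operatorname{vol}E$. ∎

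### Proof of Lemma 3

*Part 1.* The function $W-\lambda\|y\|^2/2$ is constant outside a fixed ball. It is also a fixed smooth function of $\|y\|^2$, $y_0$, and $\langle y,\hat\theta\rangle$. This gives derivative bounds independent of $m$ and $\theta$.

Write $r=\|y\|$. The Hessian of $g(\|y\|)$ has eigenvalues $g''(r)$ and $g'(r)/r$, both in $[-\ell,L]$. On the shell $|r-r_0|\le2$ we have $g'(r)=\lambda(r-r_0)$, so these eigenvalues lie in $[-\lambda/2,\lambda]$. The second term of $W$ is supported in this shell. Choose $\kappa$ so small that its Hessian has norm at most $\lambda$ for all $\kappa_1\in[0,1]$. Part 1 follows.

*Part 2.* The radial derivative of the second term of $W$ is $O(\kappa)$. It vanishes unless $1\le|r-r_0|\le2$, and there $|g'|\ge\lambda$. After decreasing $\kappa$, we therefore have
$$\operatorname{sign}\partial_rW=\operatorname{sign}(r-r_0)\qquad(r>0). \tag{4}$$
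The origin is a strict local maximum. The other stationary points are the points $r_0n$, where $n$ is a stationary point on the unit sphere of
$$H(n)=\kappa_1n_0-\varphi(u),\qquad u=\langle n,\hat\theta\rangle .$$

Such an $n$ is parallel to the nonzero vector $\kappa_1e_0-\varphi'(u)\hat\theta$. It therefore lies on the unit circle in the plane of $e_0$ and $\hat\theta$, and it satisfies $\kappa_1u+\varphi'(u)n_0=0$. This equation also describes the stationary points of $H$ restricted to that circle. Apart from $n=\pm e_0$, its solutions have $u\in(1/2,1)$, $n_0=-\sqrt{1-u^2}$, and
$$\varphi'(u)\,\frac{\sqrt{1-u^2}}u=\kappa_1 .$$
The left side is strictly log-concave. Indeed,
$$(\log\varphi')''(u)=-\frac{2(3/2-u)}{(u-1/2)^3}\le-8,$$
whereas $(-\log u)''\le4$ and $\log\sqrt{1-u^2}$ is concave. So there are at most two such solutions. The circle thus carries at most four stationary points, and hence at most two local minima.

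We now exhibit two minima. At $y^-$, the Hessian of $W$ has eigenvalues $\lambda$ and $\kappa\kappa_1/r_0^2$. Let $W^0$ denote $W$ with $\kappa_1=0$. The point $r_0\hat\theta$ is stationary for $W^0$, with Hessian eigenvalues $\lambda$ and $\kappa\varphi'(1)/r_0^2$. Consequently there are $\lambda_0>0$ and $\rho_0\in(0,1/2]$, independent of $\kappa_1$, such that
$$\nabla^2W\succeq\lambda_0I\quad\text{on }\mathcal B(r_0\hat\theta;4\rho_0) \tag{5}$$
for all small $\kappa_1$. Since $\|\nabla W(r_0\hat\theta)\|=O(\kappa_1)$, the minimizer $y^+$ of $W$ on this ball is within $\rho_0$ of its center when $\kappa_1$ is small. If also $\kappa_1<\varphi(1)$, then
$$W(y^+)\le g(r_0)-\kappa\varphi(1)<g(r_0)-\kappa\kappa_1=W(y^-).$$
As $W$ is coercive, $y^+$ is its global minimum.

*Part 3.* In the unit ball, a step multiplies $y$ by $1+\gamma\ell$. After at most $\log(1/\beta)/\log(1+\gamma\ell)$ steps, we may therefore assume that $\beta\in[1/(2+2\ell),1/2]$.

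Gradient descent on $\gamma W^0$ preserves the ray through $\hat\theta$. On this ray it acts by an increasing map that does not depend on $m$. By (4), it brings $\beta\hat\theta$ within $\rho_0$ of $r_0\hat\theta$ in a number $k_0$ of steps depending only on $\ell$ and $L$, uniformly for $\gamma\in[1/2,1]$.

After $k_0$ steps, this trajectory and the trajectory of $\gamma W$ from $y$ differ by at most $(1+\ell)^{k_0}(1/d+Ck_0\kappa_1)$. This is at most $\rho_0$ when $\kappa_1$ is small and $d$ is large. The latter trajectory is then in $\mathcal B(y^+;3\rho_0)$. By (5), each further step multiplies its distance to $y^+$ by at most $1-\gamma\lambda_0$.

With $\kappa_1$ now fixed, the ray through $-e_0$ is invariant for $W$ itself. The same argument, with $W$ in place of $W^0$, gives the claim for $y^-$. ∎

### Proof of Lemma 4

We use the fact that, for a sum of functions of separate coordinates, a derivative of order at least two is a diagonal tensor. Its operator norm is its largest absolute entry.

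*The pushes.* Let $0\le r\le\lceil s\rceil$. The $r$th derivative of $\prod_i\chi(d^2w_iz_i)$ has entries $O(d^{2r})$, and hence norm $O(d^{3r})$. The $r$th derivative of $\sum_i\theta_i\psi_1(u_{i1})$ has norm $O(dh_1^{-r})$, which improves to $O(h_1^{-r})$ for $r\ge2$. Since $h_1\le d^{-4}$, the product rule gives
$$
\|D^rJ_1\|\le
\begin{cases}Cd^{-1}h_1^{s-r},&r=0,1,\\ Cd^{-2}h_1^{s-r},&2\le r\le\lceil s\rceil.\end{cases} \tag{6}
$$
The same bounds hold for $J_0$, with $h_0$ in place of $h_1$.

The terms $J_j$ with $j\ge2$ occur only when $s=2$, and then $h_j=\epsilon_{j-1}$. Each is a sum of functions of disjoint pairs of coordinates. Its Hessian is $O(d^{-2})$, and its value and gradient are $O(1)$.

*The Hessian of $f$.* The Hessian of $V_k$ is diagonal, with entries in $[-\ell-C/B,L+C/B]$. Each entry vanishes unless its coordinate lies in $[-4,4]$, where $P''=0$. Therefore
$$-(\gamma\ell+Cd^{-2})I\preceq\nabla^2U_k\preceq(\gamma L+Cd^{-2})I .$$
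The functions $A(\|y\|)-W(y)$ and $P(r)-\lambda r^2/2$ are bounded and have bounded gradients. Hence
$$|U_k-U_{k-1}|\le Cd,\qquad\|\nabla(U_k-U_{k-1})\|\le C\sqrt d . \tag{7}$$

For each $t$, the function $f-c$ is a convex combination of two consecutive potentials. Thus $\nabla^2f$ is block diagonal up to an error. Its blocks are $c''\in[0,\lambda]$ and a convex combination of the $\nabla^2U_k$. By (7), the error has norm
$$O(\sqrt d/\Delta+d/\Delta^2)=O(d^{-3/2}).$$
The factor $\gamma=1-1/d$ leaves enough room to absorb this error. This proves Assumption 1.2.

*Higher derivatives.* In (2), the term $J_1$ appears with the factor
$$\vartheta(t)=\chi\Big(\frac{t-k_1v}\Delta\Big)-\chi\Big(\frac{t-(k_1+1)v}\Delta\Big),$$
which lies in $[0,1]$ and has bounded derivatives.

Suppose that $s>2$, so that $\nu=1$. Then $f=f^\flat+\vartheta J_0+\vartheta J_1$, where $f^\flat$ contains no pushes. By Lemma 3(1), (6), and (7), each of these three terms has $r$th derivative $O(h^{s-r})$ for $2\le r\le\lceil s\rceil$, with $h=1,h_0,h_1$, respectively. The derivatives of orders $2,\dots,\bar s$ are therefore bounded. Between two points at distance $R$, the derivative of order $\bar s$ changes by at most
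$$C\min\{h^{s-\bar s},\,h^{s-\bar s-1}R\}\le CR^{s-\bar s}.$$
This proves Assumption 1.3 with a constant depending only on $\ell,L,s$.

*Stationary points.* For $t\le Tv+\Delta$, (7) gives $\partial_tf\le-v+Cd/\Delta<0$. For larger $t$ we have $f=c+U_T$. So the stationary points of $f$ are the points $(t^*,y,0)$ with $\nabla W(y)=0$. Also $f$ is coercive, because $f-c-U_T$ is bounded. Part 1 now follows from Lemma 3(2).

*Part 2.* The difference $f-\tilde f$ contains the factor $\varphi(\langle y,\hat\theta\rangle/\|y\|)$, and $\tilde f-f^\circ=\vartheta J_1$. This gives the claims about vanishing. The two bounds follow from (6), since $h_1^{s-1}=\epsilon_0$ and $d$ is large. ∎

### Proof of Lemma 5

For part 1, choose
$$
\log B=\frac{K-C_2\log d}{1/b+\nu/a},\qquad
k_1=\Big\lceil\frac{\log B}b+C_1\log d\Big\rceil,\qquad
k_{j+1}=k_j+\Big\lceil\frac{\log B}a+C_1\log d\Big\rceil .
$$
We take $C_1$ large, then $C_2$ large, and finally the constant in $K\ge C\log d$ large. These choices ensure that $T\le K\le d$ and $B\ge d^{4s}$. They also give
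$$\epsilon_0=B^{-\nu}=d^{C_2\mu_\nu}e^{-\mu_\nu K}.$$
Since $\gamma=1-1/d$, for $k\le d$ we have
$$(1-\gamma L)^k\le Ce^{-bk},\qquad(1+\gamma\ell)^k\ge e^{ak}/C . \tag{8}$$

*Step 1: the clock.* For $t\le-1$, a step sends $t$ to $(1-\lambda)t+v$. Call $t\in[-d^5,-1]$ *good* if its first iterate above $-1$ is at least $\Delta$. That iterate is less than $v$ and occurs within $C\log d$ steps.

The $i$th preimage of $(-1,\Delta)$ under this affine map has length $(\Delta+1)(1-\lambda)^{-i}$. Its distance from the fixed point $v/\lambda$ is at least $v(1-\lambda)^{-i}$. So it meets $[-d^5,-1]$ only if $(1-\lambda)^{-i}\le2d^2$. These preimages have total length $O(d^4)$, and $[-1,t^*+1]$ also has length $O(d^4)$. A uniform initial clock value is therefore good with probability $1-O(1/d)$.

A good clock next visits one point in each interval $[kv+\Delta,(k+1)v)$, for $k=0,\dots,T$. At that point $\nabla f=\nabla(c+U_k)$, and for $k<T$ the clock advances by exactly $v$. Consequently $(y,z)$ takes $O(\log d)$ preliminary steps on $U_0$, then one step on each of $U_0,\dots,U_{T-1}$, and then steps on $U_T$ forever. We call the single step on $U_k$ *step $k$*.

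After step $T$, the clock exceeds $(T+1)v+1$ and converges to $t^*$ with ratio $1-\lambda$.

*Step 2: good starts.* Call a start *good* if

- its clock is good;
- $|z_i|\ge d^{-2}$ for all $i\le\tau$; and
- for $j<\nu$, each $u_{ij}/\epsilon_j$ is at distance at least $d^{-2}$ from $\mathbb Z+1/2$.

Each coordinate violates the last two conditions with probability $O(d^{-2})$. Thus a uniform start is good with probability at least $0.98$, independently of the signs of the selectors. It suffices to show that a good start lies in $\mathcal L_K(x^+)$ if these signs are $w$, and in $\mathcal L_K(x^-)$ if $z_1<0$.

For a good start, the selectors do not move before step $T$. Every other coordinate of $z$ moves by $O(1/B)$ per step. It therefore stays in $[-2,2]$, where $P'=0$ and the cutoff in $V_k$ equals one.

*Step 3: compression.* No push acts on stage $j$ before step $k_j$. For $j<\nu$, the number $u_{ij}/\epsilon_j$ evolves until then by $r\mapsto r-\gamma\pi_0'(r)$. This map repels geometrically from the half-integers. Within $C\log d$ steps it brings the coordinate into a fixed neighborhood of an integer, where it contracts by $1-\gamma L$.

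Similarly, $A'(r)\ge\lambda r$ brings $y$ into the unit ball within $C\log d$ steps, and there $y$ contracts by $1-\gamma L$. By (8) and the choice of $k_1$, we have
$$\operatorname{dist}(u_{ij},\Lambda_j)\le d^{-4}\epsilon_{j-1}\quad\text{just before step }k_j, \tag{9}$$
$$\|y\|\le d^{-4}/B\quad\text{just before step }k_\nu. \tag{10}$$
In particular, each push acts where $\psi$ is linear.

*Step 4: amplification.* Suppose that the selectors have signs $w$. Then $J_0$ has no effect. We claim that $J_j$ moves $u_{ij}$ by exactly $d^{-2}\epsilon_{j-1}\theta_i$ at step $k_j$. For $j=1$, this follows from (9) and the definition of $J_1$.

Suppose that the claim holds for some $j<\nu$, and let $l$ be the point of $\Lambda_j$ nearest to $u_{ij}$. By (9), after step $k_j$ we have
$$
r:=\frac{\theta_i(u_{ij}-l)}{\epsilon_j}\in\Big[\frac1{2d^2B},\frac2{d^2B}\Big].
$$
Until the next push, $r$ evolves by $r\mapsto r-\gamma\pi_1'(r)$. This map is increasing, fixes $1/4$, and moves every point of $(0,1/4)$ to the right. Near zero it multiplies by $1+\gamma\ell$. By (8) and the choice of $k_{j+1}-k_j$, we have $r\in[1/8,1/4)$ just before step $k_{j+1}$. Hence $S(u_{ij}/\epsilon_j)=\theta_i$, which proves the claim for $j+1$.

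For $j=\nu$, the claim and (10) show that after step $k_\nu$,
$$\|y-\beta\hat\theta\|\le\beta/d,\qquad\beta=\frac{\sqrt m}{d^2B}.$$

Suppose instead that $z_1<0$. At step $k_\nu$, the term $J_0$ moves $y$ by $-\beta e_0$, where now $\beta=d^{2-4s}$. The term $J_\nu$ moves each $y_i$ by at most $d^{-2}/B$. By (10), after this step
$$\|y+\beta e_0\|\le1/B\le\beta/d .$$

*Step 5: convergence.* In both cases $1/(d^2B)\le\beta\le1/2$. Since $\log B\le Cd$, Lemma 3(3) shows that $y$ converges to the required minimum and stays within $\omega/4$ of it after $(\log B)/a+C\log d$ further steps. Meanwhile $t$ and $z$ converge to $t^*$ and $0$, and each stays within $\omega/4$ of its limit after $C\log d$ steps.

The iterate therefore stays within $\omega/2$ of $x^+$ or $x^-$, respectively, after a total of at most
$$\Big(\frac1b+\frac\nu a\Big)\log B+C\log d$$
steps. This last constant does not depend on $C_2$, so the total is at most $K$ when $C_2$ is large. This proves part 1.

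For part 2, take $k_1=1$ and $\log B=a(K-C_2\log d)$. From the stated point, the clock visits the intervals of Step 1 with no preliminary steps. The vector $y$ remains zero at step $0$ and equals $\sqrt m\,\hat\theta/(d^2B)$ after step $1$. As in Step 5, the run converges to $x^+$ and stays within $\omega/2$ of it after $(\log B)/a+C\log d\le K$ steps. Finally, $\epsilon_0=1/B=d^{aC_2}e^{-aK}$. ∎
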